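# AN EXACT CONVEX MAJORANT APPROACH TO BILEVEL TRAINING OF SPARSE NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the group sparse regularization of a neural network is a bilevel problem whose lower level is nonsmooth and nonconvex. Cui and Chen replaced the lower level objective by a strongly convex majorant. Their solutions solve the original problem if they happen to minimize the training objective globally. We remove this hypothesis when the regression function is close to a generic sigmoidal network of any fixed depth. If the hyperparameters are separated by a small margin, then every stationary point of the training problem with ordered neurons and nearly optimal validation error is a global minimizer. More generally, a computable residual bounds the distance to the set of global minimizers linearly. Adding this residual to the upper level objective gives a convex majorant model with exactly the same global solutions as the nonconvex bilevel problem, and these solutions have the true number of neurons in every hidden layer. The results hold with high probability for sample sizes that are logarithmic in the number of inputs and independent of the widths of the trained network.

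**Key words.** Bilevel optimization, convex majorant, error bound, exact penalty, sparse neural network

**AMS subject classifications.** 90C26, 90C30, 90C33, 68T07

## 1. Introduction

We study hyperparameter selection for $L$-layer feed-forward networks, $L\ge2$, in the bilevel model of Cui and Chen [7]. A network with widths $n_0=n,n_1,\dots,n_L=m$ and parameter $u=(W_\ell,b^\ell)_{\ell=1}^L\in\mathbb R^q$ computes

$$a^0=x,\qquad h^\ell=W_\ell a^{\ell-1}+b^\ell,\qquad a^\ell=\sigma(h^\ell),\qquad f_u(x)=h^L,$$

where $\sigma$ is $\tanh$ or the logistic function. The data $(X^i,Y^i)$ are split into $N_{tr}$ training points and $N_{va}$ validation points. Let

$$H(u)=\frac1{N_{tr}}\sum_{i\le N_{tr}}\|f_u(X^i)-Y^i\|^2,\qquad F(u)=\frac1{N_{va}}\sum_{i>N_{tr}}\|f_u(X^i)-Y^i\|^2,$$

$$Q(u;\lambda)=\sum_{\ell=1}^LQ_\ell(u;\lambda),\qquad Q_\ell(u;\lambda)=\sum_{j=1}^{n_{\ell-1}}\alpha^\ell_j\|(W_\ell)_{\cdot j}\|,\qquad \lambda=(\alpha^\ell_j).$$

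Thus each input and each hidden node has its own hyperparameter. The bilevel problem is

$$\min_{\lambda,u}\ F(u)\qquad\text{s.t.}\quad\lambda\in\Lambda_\tau,\quad u\in S(\lambda),\tag{1.1}$$

where $S(\lambda)$ is the set of global solutions of

$$\min_u\ H(u)+Q(u;\lambda)\qquad\text{s.t.}\quad u\in\Omega:=[-B,B]^q,\tag{1.2}$$

and

$$\Lambda_\tau=\{\lambda:\ \alpha^\ell_j\ge\tau\ \text{ for all }\ell,j,\quad \alpha^\ell_{j+1}\ge\alpha^\ell_j+\tau\ \text{ for }\ell\ge2,\ j<n_{\ell-1}\}.$$

For $\tau=0$ this is the problem of [7], up to a relabeling of the hidden nodes. We work with a small margin $\tau>0$.

Even feasibility in (1.1) is a statement about global optimality in network training. The usual remedy is to replace $S(\lambda)$ by the set of stationary points [1, 19]. Without convexity this can change the solutions, as Mirrlees showed [18]. Value function reformulations [22] are exact, but they retain the global minimization. Gradient-based penalty methods are justified under a Polyak–Łojasiewicz inequality or a similar error bound for the lower level [20]. Such conditions exclude nonglobal stationary points, and so they fail for (1.2) (Example 5.2). In general, bilevel problems with a nonconvex lower level are $\Sigma_2^p$-hard [4].

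The approach of [7] uses the strongly convex majorant

$$G(u;\lambda,z)=H(z)+\nabla H(z)^\top(u-z)+\frac\gamma2\|u-z\|^2+Q(u;\lambda),$$

where $\gamma\ge\max_\Omega\|\nabla^2H\|$. With $u(\lambda,z)$ denoting its minimizer over $\Omega$, the model of [7] is

$$\min_{\lambda,z,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge0,\quad z\in\Omega,\quad u=u(\lambda,z).\tag{1.3}$$

Theorems 2.2 and 2.3 of [7] transfer solutions of (1.3) to the original problem under the hypothesis $u\in S(\lambda)$. This hypothesis contains the whole difficulty. In fact, for large $\gamma$, problem (1.3) amounts to training on the validation set (Example 5.1).

We show that a convex majorant model can nevertheless be exact. Define

$$P(u)=\sum_{\ell=2}^L\sum_{j<n_{\ell-1}}\big(\|(W_\ell)_{\cdot,j+1}\|-\|(W_\ell)_{\cdot j}\|\big)_+,\qquad \Gamma(\lambda,z)=\gamma\|u(\lambda,z)-z\|+P(u(\lambda,z)).\tag{1.4}$$

The residual $\Gamma$ is evaluated by solving one strongly convex problem. It vanishes exactly when $z$ is a stationary point of (1.2) whose hidden nodes are ordered by the norms of their outgoing weights. We consider

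$$\min_{\lambda,z,u}\ F(u)+\rho\,\Gamma(\lambda,z)\qquad\text{s.t.}\quad\lambda\in\Lambda_\tau,\quad z\in\Omega,\quad u=u(\lambda,z).\tag{1.5}$$

Under the statistical model of Section 2, which is a deep version of the synthetic model in [7] with bounded data, we prove the following.

(i) On a sublevel set of the validation error, $\operatorname{dist}(u(\lambda,z),S(\lambda))\le C\Gamma(\lambda,z)/\tau$ whenever $\Gamma$ is small. This is an error bound of Luo–Tseng type [17], but it measures the distance to the *global* solutions of (1.2).

(ii) For $\rho\ge C/\tau$, problems (1.1) and (1.5) have the same global solutions. No feasibility hypothesis or constraint qualification is needed.

(iii) These solutions have exactly the hidden widths of the true network. The constants and sample sizes do not depend on $n_1,\dots,n_{L-1}$, and the sample sizes depend on $n$ only through $\log n$.

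Two features of the model drive the proof. First, both levels estimate the same risk. At a point with nearly optimal validation error, the fitting error is therefore of the same order as the regularization, and stationarity forbids redundant neurons that cancel each other. Second, neurons have different hyperparameters, so weight can always be moved from a duplicated neuron to its cheaper twin. With one shared hyperparameter, as in grid search, statement (i) is false (Example 5.3).

The closest results on stationary points concern more special networks. Haeffele and Vidal [14] certify global optimality for positively homogeneous parallel architectures. Chizat [6] and Zhou, Ge and Jin [23] analyze overparameterized models with one hidden layer near an optimum. For global minimizers in a fixed architecture, the adaptive group Lasso selects the inputs of deep networks [8] and the nodes of networks with one hidden layer [15]. The idea of merging duplicate nodes to lower the penalty is used in [15], and unequal regularization weights are used in [2] to break the symmetry of linear autoencoders. We know of no earlier exactness theorem for a stationarity-based or convex reformulation of (1.1) for deep nonlinear networks.

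Section 2 states the error bound and derives the relationship between (1.1) and (1.5). Section 3 describes networks with small risk and small penalty. Section 4 proves the error bound. Section 5 gives examples, and Section 6 concludes. Three auxiliary results are proved in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$. We put $|W|=\sum_j\|W_{\cdot j}\|$, $|w|=\sum_\ell|W_\ell|$ and $\|u\|_*=|w|+\max_\ell\|b^\ell\|_\infty$. By Minkowski's inequality, the row sums $r_i=\sum_j|W_{ij}|$ satisfy $\sum_ir_i^2\le|W|^2$. For an input or hidden node $j$, we write $w_j$ for its column of outgoing weights and $\lambda_j$ for its hyperparameter. The node is *active* if $w_j\ne0$. We omit layer indices and the argument $\lambda$ when they are clear.

## 2. Relationship between problems (1.1) and (1.5)

**Assumption 2.1.** *The data are independent copies of $(X,Y)$, where $X\in[-1,1]^n$, $\|Y\|\le\kappa$ and $\mathbb EXX^\top\preceq\kappa I_n$. Given the other coordinates, each coordinate of $X$ has a conditional density that is at least $1/\kappa$ on $[-1,1]$.*

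The inputs may be correlated. By successive conditioning, any $t$ coordinates have conditional density at least $\kappa^{-t}$ on $[-1,1]^t$ given the others. Let

$$f_0(x)=\mathbb E[Y\mid X=x],\qquad\Delta(u)=\|f_u-f_0\|_{L^2},\qquad R(u)=\Delta(u)^2,$$

where $L^2$ refers to the law of $X$. Thus $R$ is the excess test error.

**Assumption 2.2.** *We have $\|f_0-f^*\|_{L^2}\le\tau$, where $f^*$ is computed by an $L$-layer network $(W^*_\ell,b^{*\ell})$, called the teacher. It has widths $k_\ell\le n_\ell$ and reads an unknown set $I$ of $k_0$ inputs. Moreover:*

*(i) all columns of each $W^*_\ell$ are nonzero, and for $\ell\ge2$ their norms are pairwise distinct;*

*(ii) for $\ell<L$, the rows of $W_\ell^*$ are nonzero, and the rows of $(W^*_\ell,b^{*\ell})$ are pairwise distinct up to sign;*

*(iii) each row of each $(W^*_\ell,b^{*\ell})$ has $\ell_1$-norm less than $B$.*

Conditions (i) and (ii) hold for almost every teacher of given widths.

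Since $\sigma(-t)=2\sigma(0)-\sigma(t)$, the sign of a hidden pre-activation can be flipped without changing the output or any column norm. A *copy* of the teacher is a point $\bar u\in\Omega$ obtained by applying such flips, placing the hidden nodes of the teacher at distinct nodes of the corresponding layers, and setting all other weights to zero. The nodes used, including the inputs in $I$ and the outputs, are called *selected*. The biases of unselected nodes are arbitrary. By (iii), all other parameters of a copy lie in $(-B,B)$.

**Lemma 2.3.** *Let $\tau>0$. If $\lambda\in\Lambda_\tau$ and $u\in S(\lambda)$, then $\Gamma(\lambda,u)=0$. Problem (1.1) attains its optimal value $F^*$, and $F^*\le(\sqrt mB+\kappa)^2$.*

*Proof.* The function $G(\cdot;\lambda,u)$ majorizes $H+Q$ and agrees with it at $u$, so $u(\lambda,u)=u$. If $\|w_{j+1}\|>\|w_j\|$ in a hidden layer, then exchanging these two nodes preserves $H$ and lowers $Q$. Hence $P(u)=0$.

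Let $g=\max_\Omega\|\nabla H\|$. A node with $\lambda_j>g$ is inactive at every point of $S(\lambda)$. Replacing $\alpha_j^\ell$ by $\min\{\alpha_j^\ell,g+j\tau\}$ therefore preserves $S(\lambda)$, and it also preserves membership in $\Lambda_\tau$. So $\lambda$ can be restricted to a compact set. Since $S$ has a closed graph, the minimum is attained. Taking all $\lambda_j>g$ gives a constant network and the bound on $F^*$. ∎

Our main result is a quantitative converse to the first statement of Lemma 2.3.

**Theorem 2.4.** *Fix the teacher, $B$, $\kappa$ and $K>0$, and let $p=4+(2L+1)2^L$. There are constants $c,C>0$, depending only on these objects, with the following property. Let $0<\tau\le c$ and $0<\delta<1$, let Assumptions 2.1 and 2.2 hold, and let*

$$\min\{N_{tr},N_{va}\}\ge C\tau^{-p}\log(2n/\delta).\tag{2.1}$$

*Then, with probability at least $1-\delta$, the following statements hold for all $\lambda\in\Lambda_\tau$, $z\in\Omega$ and $u=u(\lambda,z)$ such that*

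$$F(u)\le F^*+K\tau^2,\qquad\Gamma(\lambda,z)\le c\tau.\tag{2.2}$$

*(i) There is $v\in S(\lambda)$ with*

$$\|u-v\|+|F(u)-F(v)|\le\frac C\tau\,\Gamma(\lambda,z).\tag{2.3}$$

*In particular, $\Gamma(\lambda,z)=0$ implies that $u$ is a global solution of (1.2).*

*(ii) Each hidden layer $\ell$ of $u$ has exactly $k_\ell$ active nodes. All inputs in $I$ are active, at most $C$ other inputs are active, and $\Delta(u)\le C\tau$. If $\Gamma(\lambda,z)=0$, then $\|u-\bar u\|\le C\tau$ for a copy $\bar u$ of the teacher.*

The proof is given in Section 4. Exactness follows by the standard passage from error bounds to exact penalties [16].

**Theorem 2.5.** *On the event of Theorem 2.4, let $\rho>\tau^{-1}\max\{C,(\sqrt mB+\kappa)^2/c\}$.*

*(i) A point $(\lambda,z,u)$ is a global solution of (1.5) if and only if $z=u$ and $(\lambda,u)$ is a global solution of (1.1). Every such $u$ has the properties in Theorem 2.4(ii).*

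*(ii) Let $(\tilde\lambda,\tilde u)\in\Lambda_\tau\times\Omega$ and $F(\tilde u)<F^*+K\tau^2$. Then $(\tilde\lambda,\tilde u)$ is a local solution of (1.1) if and only if $\Gamma(\tilde\lambda,\tilde u)=0$ and $(\tilde\lambda,\tilde u,\tilde u)$ is a local solution of (1.5).*

*Proof.* (i) By Lemma 2.3, every solution of (1.1) gives a feasible point of (1.5) with value $F^*$. Conversely, let $(\lambda,z,u)$ be feasible for (1.5) with $F(u)+\rho\Gamma\le F^*$. Then $\Gamma\le F^*/\rho\le c\tau$, so (2.2) holds. With $v$ from (2.3),

$$F^*\le F(v)\le F(u)+C\Gamma/\tau\le F^*-(\rho-C/\tau)\Gamma .$$

Hence $\Gamma=0$, $z=u=v\in S(\lambda)$ and $F(u)=F^*$.

(ii) Let $(\tilde\lambda,\tilde u)$ solve (1.1) locally. Then $\Gamma(\tilde\lambda,\tilde u)=0$. The map $u(\cdot,\cdot)$ is continuous [7, Proposition 2.5], so (2.2) holds for $(\lambda,z)$ near $(\tilde\lambda,\tilde u)$. By (2.3), $(\lambda,v)$ is then close to $(\tilde\lambda,\tilde u)$, and $F(\tilde u)\le F(v)\le F(u)+\rho\Gamma$.

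Conversely, $\Gamma(\tilde\lambda,\tilde u)=0$ gives $\tilde u\in S(\tilde\lambda)$ by Theorem 2.4. By Lemma 2.3, nearby feasible points of (1.1) give nearby feasible points of (1.5) with the same value. ∎

*Remark 2.6.* Theorem 2.4 also shows that the first-order reformulation of (1.1) is exact once the constraint $P(u)=0$ is added. The constants come from a compactness argument and are not explicit, and we have not optimized $p$. Problem (1.5) minimizes a Lipschitz function of $(\lambda,z)$ over a polyhedron. It remains nonconvex, and we do not claim that it can be solved globally in polynomial time.

## 3. Networks with small risk and small penalty

To obtain constants independent of the widths, we pass to limits with infinitely many nodes. A *summable network* has countably many inputs and hidden nodes, finite row sums $r_i$, and $r_i\to0$ in each infinite hidden layer. Its pre-activations are continuous functions on $Z=[-1,1]^{\mathbb N}$ with the product topology. A set of nodes in one hidden layer is *reduced* if their pre-activations are nonconstant and pairwise distinct up to sign.

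**Proposition 3.1.** *Let $J$ be a reduced set of nodes in a summable network, and let $\sum_{j\in J}|c_j|<\infty$. If $\sum_{j\in J}c_j\sigma(h_j)$ is constant on $Z$, then every $c_j$ is zero.*

**Proposition 3.2.** *Consider a finite network with parameter $\theta$ in which every hidden layer is reduced and every hidden node is active. If the derivative $f'_\theta[d]$ in the parameter direction $d$ vanishes on the input cube, then $d=0$.*

For finite networks, Proposition 3.1 belongs to the identifiability theory of Fefferman [10] and of Vlačić and Bölcskei [21]. Proposition 3.2 is due to Fukumizu [11] for one hidden layer, and to Grohs and Trödler [13] for deep networks. The Appendix proves both in the form needed here.

By Assumption 2.2(ii), Proposition 3.1 and induction, every hidden layer of the teacher is reduced. Proposition 3.2 therefore applies to the teacher, also after sign flips and after adding a fixed number of inputs with zero weights. If $\bar\theta$ is such a parameter, Taylor's formula gives

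$$\|f_\theta-f_{\bar\theta}\|_{L^2(dx)}\ge c_0\|\theta-\bar\theta\|\qquad\text{for }\theta\text{ near }\bar\theta,\tag{3.1}$$

where $c_0>0$ and $dx$ is Lebesgue measure on the input cube.

For a direction $d=(dW_\ell,db^\ell)$, the chain rule gives $f'_u[d]=\sum_\ell A_\ell(dW_\ell\,a^{\ell-1}+db^\ell)$, where $A_\ell=\partial f_u/\partial h^\ell$. Here $A_L=I_m$, and

$$\|(A_\ell)_{\cdot j}\|\le|\sigma'(h_j^\ell)|\,\|(W_{\ell+1})_{\cdot j}\|\prod_{k>\ell+1}|W_k|\qquad(\ell<L).\tag{3.2}$$

From now on we consider a *sequence of instances* satisfying Assumptions 2.1 and 2.2, with $\tau\to0$. The teacher, $B$ and $\kappa$ are fixed. The widths, the number of inputs, the distribution, the data, $\lambda$ and $u$ may all vary. We suppress the index of the sequence, and $o(\cdot)$ and $O(\cdot)$ refer to it.

**Lemma 3.3.** *Let $\lambda\in\Lambda_\tau$, $u\in\Omega$, $Q(u)=O(\tau)$ and $\Delta(u)\to0$. Along a subsequence there are copies $\bar u$, whose unselected biases equal those of $u$, such that:*

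*(i) $\lambda_j=O(\tau)$ for all selected input and hidden nodes $j$, and $\|h_i(u)-h_i(\bar u)\|_{L^2}\to0$ for all selected hidden and output nodes $i$;*

*(ii) $Q_\ell(u)\ge Q_\ell(\bar u)-o(\tau)$ for every $\ell$;*

*(iii) if $Q_\ell(u)\le Q_\ell(\bar u)+o(\tau)$ for some $\ell$, then $|W_\ell-\bar W_\ell|+\|b^\ell-\bar b^\ell\|\to0$ for that $\ell$.*

*Proof.* **Step 1: the limit network.** Since $\lambda\ge\tau$, we have $|w|\le M$ for a constant $M$. Make the input and hidden layers infinite by adding nodes with zero weights and biases. The added inputs are taken independent and uniform on $[-1,1]$.

For this proof, relabel the nodes together with their hyperparameters. List first the inputs in $I$, and then the other inputs by nonincreasing column norm. Order each hidden layer by nonincreasing row sum, so that $r_i\le M/\sqrt i$. For $\ell\ge2$ put $\beta^\ell_i=b^\ell_i+\sum_j(W_\ell)_{ij}\sigma(b_j^{\ell-1})$. Then

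$$h_i^1=b_i^1+\sum_j(W_1)_{ij}x_j,\qquad h^\ell_i=\beta_i^\ell+\sum_j(W_\ell)_{ij}\big(\sigma(h_j^{\ell-1})-\sigma(b_j^{\ell-1})\big).\tag{3.3}$$

Along a diagonal subsequence, all weights, all biases and all $\beta_i^\ell$ converge. Inserting the limits into (3.3) defines a network with weights $\tilde W_\ell$ and pre-activations $\tilde h_i^\ell$. It is summable by Fatou's lemma.

The terms with $j>t$ in the first sum of (3.3) have total $L^2$-norm at most $M\sqrt{\kappa/(t-k_0)}$, because $\mathbb EXX^\top\preceq\kappa I_n$. In the second sum they contribute at most $M^2/\sqrt t$, because $|\sigma(h_j)-\sigma(b_j)|\le r_j$. Induction on $\ell$ now gives $\|h_i^\ell-\tilde h_i^\ell\|_{L^2}\to0$ for each $i$. In particular, $\|\tilde h^L-f^*\|_{L^2}\to0$. By Assumption 2.1, every nonempty open subset of $Z$ has probability bounded away from zero along the sequence. Hence $\tilde h^L=f^*$ on $Z$.

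**Step 2: locating the teacher.** For a hidden teacher node $k$, let $J_k$ be the set of nodes $j$ in the same layer with $\tilde h_j=s_jh_k^*$ for some $s_j\in\{\pm1\}$. For a teacher input or output $k$, put $J_k=\{k\}$ and $s_k=1$. These sets are disjoint. They are finite, since the oscillation of $\tilde h_j$ tends to zero as $j\to\infty$. Eventually they contain no added node, since added hidden nodes have constant pre-activations.

Let $k'$ and $k$ be teacher nodes in layers $\ell$ and $\ell-1$. We claim that

$$\sum_{j\in J_k}s_j(\tilde W_\ell)_{ij}=s_i(W_\ell^*)_{k'k}\qquad\text{for all }i\in J_{k'}.\tag{3.4}$$

For $\ell=1$, compare coefficients in $\tilde h_i=s_ih^*_{k'}$. For $\ell\ge2$, place the teacher and the limit network side by side in one summable network. In the identity $\tilde h_i-s_ih_{k'}^*=0$, collect the nodes whose pre-activations agree up to sign, and absorb the constant nodes into the bias. Proposition 3.1 then gives (3.4).

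The columns of the teacher are nonzero. Downward induction from the outputs, using (3.4), shows that every $J_k$ is nonempty. Let $j(k)\in J_k$ have the smallest hyperparameter; along a subsequence this choice is constant. Let $\bar u$ be the copy that places $k$ at $j(k)$ with sign $s_{j(k)}$. Step 1 gives the second part of (i).

**Step 3: comparing penalties.** Let $\hat w_j$ be the restriction of $w_j$ to the selected rows. By (3.4) and the triangle inequality,

$$\sum_{j\in J_k}\|\hat w_j\|\ge\|w_k^*\|-o(1).$$

Since $Q(u)=O(\tau)$, it follows that $\lambda_{j(k)}=O(\tau)$. This completes (i).

Every other $j\in J_k$ has $\lambda_j\ge\lambda_{j(k)}+\tau$, so

$$\sum_{j\in J_k}\lambda_j\|w_j\|\ge\lambda_{j(k)}\sum_{j\in J_k}\|\hat w_j\|+\tau\Big(\sum_{j\in J_k}\|w_j\|-\|\hat w_{j(k)}\|\Big).$$

Let $W_\ell^{\rm sel}$ be the matrix that keeps only the entries of $W_\ell$ joining two selected nodes. Sum the last inequality over $k$, and use $\lambda_j\ge\tau$ for the remaining columns. This gives

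$$Q_\ell(u)\ge Q_\ell(\bar u)+\tau\big(|W_\ell|-|W_\ell^{\rm sel}|\big)-o(\tau),$$

which proves (ii).

Under the hypothesis of (iii), we get $|W_\ell|-|W^{\rm sel}_\ell|\to0$. There are only $k_{\ell-1}$ selected columns, and they are bounded, so $|W_\ell-W_\ell^{\rm sel}|\to0$. Now (3.4) gives $|W_\ell-\bar W_\ell|\to0$. The selected biases converge by (i), applied to layers $\ell$ and $\ell-1$. ∎

The next lemma shows that, near a copy, superfluous hidden nodes cost much more than they contribute.

**Lemma 3.4.** *Let $u\in\Omega$ and $\|u-\bar u\|_*\to0$ for copies $\bar u$. Let $e=\sum_j\|w_j\|$, summed over the unselected hidden nodes. Define $u'$ by setting these columns to zero and adding $\sum_jW_{ij}\sigma(b_j)$ to each selected bias $b_i$, where $j$ runs over the unselected hidden nodes of the preceding layer. Then $u'\in\Omega$ eventually, and $d=u'-u$ satisfies*

$$\max\{\|d\|,\|d\|_*\}\le2e,\qquad\sup_x\|f_u'[d](x)\|+\sup_x\|f_{u'}(x)-f_u(x)\|=o(1)\,e.$$

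*Proof.* The norm bounds follow from $|\sigma|\le1$. Since $e\to0$ and the selected biases of $\bar u$ are interior, $u'\in\Omega$ eventually.

Consider the vector $dW_\ell a^{\ell-1}+db^\ell$ at any point of the segment $[u,u']$. Its component at a selected node $i$ is $-\sum_jW_{ij}(\sigma(h_j)-\sigma(b_j))$. This is $o(1)e$, because unselected nodes satisfy $|h_j-b_j|\le r_j\le|w-\bar w|$. Its other components are at most $e$ in absolute value, and by (3.2) the corresponding columns of $A_\ell$ have total norm $O(e)$. So the derivative of $f$ in the direction $d$ is $o(1)e$, uniformly on the segment. Integration bounds $f_{u'}-f_u$. ∎

## 4. Stationary points of problem (1.2)

We call $u\in\Omega$ *$\eta$-stationary* for $\lambda$ if

$$Q(u)-Q(v)\le\langle\nabla H(u),v-u\rangle+\eta\|v-u\|\qquad\text{for all }v\in\Omega.\tag{4.1}$$

Points of $S(\lambda)$ are $0$-stationary. The optimality condition for $G$, together with $\|\nabla H(u)-\nabla H(z)\|\le\gamma\|u-z\|$, shows that $u(\lambda,z)$ is $2\Gamma(\lambda,z)$-stationary.

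**Lemma 4.1.** *If $0<\tau\le1$, $\lambda\ge\tau$ and $u$ is $\tau/2$-stationary, then $|w|\le M_\tau:=C_1\tau^{-2^{L-1}}$. Here $C_1$ depends only on $L,m,B,\kappa$.*

*Proof.* Let $d_\ell$ be the direction with $dW_\ell=W_\ell$ and all other entries zero. Then $\|d_\ell\|\le|W_\ell|\le Q_\ell(u)/\tau$. Since $|\sigma'(t)(t-b)|\le1+B$ for $|b|\le B$, (3.2) gives

$$f_u'[d_L]=f_u-b^L,\qquad\|f_u'[d_\ell]\|\le(1+B)\prod_{k>\ell}|W_k|\quad(\ell<L).\tag{4.2}$$

Taking $v=u-d_\ell$ in (4.1) gives $\tau|W_\ell|/2\le-\langle\nabla H(u),d_\ell\rangle$.

For $\ell=L$, the right side is at most $N_{tr}^{-1}\sum_{i\le N_{tr}}\|Y^i-b^L\|^2-H(u)$. So $H(u)$ and $\tau|W_L|$ are bounded by constants. For $\ell<L$, the right side is at most $2\sqrt{H(u)}(1+B)\prod_{k>\ell}|W_k|$. Downward induction bounds $|W_\ell|$ by a constant times $\tau^{-2^{L-\ell}}$. ∎

Enlarge $C_1$ so that $M_\tau\ge1$ and the convex set $\Omega_\tau=\{u\in\Omega:|w|\le M_\tau\}$ contains all copies. Apply Lemma 7.2 with $M=M_\tau$, and integrate along segments. The $\|\cdot\|_*$-diameter of $\Omega_\tau$ is at most $2M_\tau+2B$. Hence (2.1), with a suitable constant, implies that with probability at least $1-\delta$,

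$$|\langle\nabla H(u)-\nabla R(u),d\rangle|\le\tau^2\|d\|_*,\qquad|\Psi(u)-\Psi(v)-R(u)+R(v)|\le\tau^2\tag{4.3}$$

for all $u,v\in\Omega_\tau$, all $d$ and $\Psi\in\{H,F\}$.

The rest of the argument is deterministic. We assume that every instance in the sequence satisfies (4.3). For an $\eta$-stationary $u\in\Omega_\tau$ and $u+d\in\Omega$, we then have

$$Q(u)-Q(u+d)\le2\Delta(u)\|f_u'[d]\|_{L^2}+\tau^2\|d\|_*+\eta\|d\|.\tag{4.4}$$

**Proposition 4.2.** *Let $\lambda\in\Lambda_\tau$, and let $u$ be $o(\tau)$-stationary with $\Delta(u)=O(\tau)$. Along a subsequence there are copies $\bar u$ with $Q(\bar u)=O(\tau)$ and $\|u-\bar u\|_*\to0$. Moreover, the active hidden nodes of $u$ are exactly the selected ones, and $u$ has $O(1)$ active inputs.*

*Proof.* By Lemma 4.1, $u\in\Omega_\tau$ eventually. Inequality (4.4) with $d=-d_\ell$ then gives $Q_\ell(u)\le4\Delta(u)\|f_u'[d_\ell]\|_{L^2}$ eventually. Since $\|f_u-b^L\|_{L^2}=O(1)$, downward induction with (4.2) shows that $Q_\ell(u)=O(\tau)$ and $|W_\ell|=O(1)$ for all $\ell$. Let $\bar u$ be given by Lemma 3.3. Part (i) of that lemma gives $Q(\bar u)=O(\tau)$.

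We show that $|W_\ell-\bar W_\ell|+\|b^\ell-\bar b^\ell\|\to0$ for $\ell=L,\dots,1$. Let $d$ be the direction that replaces $(W_\ell,b^\ell)$ by $(\bar W_\ell,\bar b^\ell)$. Then $u+d\in\Omega$, $\|d\|+\|d\|_*=O(1)$, and

$$f_u'[d]=A_\ell\big(\bar W_\ell a^{\ell-1}(u)+\bar b^\ell-h^\ell(u)\big).$$

The selected components of the vector in parentheses tend to zero in $L^2$, by Lemma 3.3(i). Unselected components occur only for $\ell<L$, and they are uniformly bounded. By (3.2) and the induction hypothesis, the corresponding columns of $A_\ell$ have total norm $o(1)$. Hence $\|f_u'[d]\|_{L^2}\to0$.

As $\Delta(u)=O(\tau)$, inequality (4.4) yields $Q_\ell(u)\le Q_\ell(\bar u)+o(\tau)$. Lemma 3.3(iii) completes the induction. Thus $\|u-\bar u\|_*\to0$, and all selected input and hidden nodes are eventually active.

Next apply (4.4) to the direction of Lemma 3.4. This gives $\tau e\le o(\tau)e$, so $e=0$ eventually.

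Finally, let $j$ be an active input. Setting $w_j$ to zero in (4.1) and using (4.3) gives $\|\nabla_{w_j}R(u)\|\ge\tau/2$. We have $\nabla_{w_j}R(u)=2\mathbb E[X_j\xi]$, where $\xi=A_1^\top(f_u-f_0)$. The bound $\mathbb EXX^\top\preceq\kappa I_n$ implies

$$\sum_j\|\mathbb E[X_j\xi]\|^2\le\kappa\,\mathbb E\|\xi\|^2=O(\tau^2).$$

So only $O(1)$ inputs are active. ∎

To compare such a point with a global minimizer, we must show that the latter also satisfies the hypothesis of Proposition 4.2.

**Proposition 4.3.** *Let $\lambda\in\Lambda_\tau$, and suppose that some copy has penalty $O(\tau)$. If $u\in S(\lambda)$, then $\Delta(u)=O(\tau)$.*

*Proof.* It suffices to prove the bound along a subsequence of an arbitrary subsequence. Every copy $\bar u$ has $R(\bar u)\le\tau^2$. So optimality, Lemma 4.1 and (4.3) give

$$\Delta(u)^2+Q(u)\le Q(\bar u)+2\tau^2\qquad\text{for every copy }\bar u.\tag{4.5}$$

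In particular, $\Delta(u)\to0$ and $Q(u)=O(\tau)$. Take $\bar u$ from Lemma 3.3. By (4.5) and parts (ii) and (iii) of that lemma, $\|u-\bar u\|_*\to0$.

Let $e$ and $u'$ be as in Lemma 3.4. Let $t=\|w^{\rm sel}-\bar w\|$, where $w^{\rm sel}$ keeps only the weights joining selected nodes. The selected hyperparameters are $O(\tau)$, so (4.5) gives

$$\Delta(u)^2+\tau e\le O(\tau)\,t+2\tau^2.\tag{4.6}$$

Fix the values of the inputs outside $I$. Then $f_{u'}$ is computed by a network of the teacher's size with weights $w^{\rm sel}$. Its biases are within $o(1)$ of those of $\bar u$, uniformly in the fixed values. Apply (3.1) and the conditional density bound, and integrate over the fixed inputs. With Lemma 3.4, we obtain

$$t\le O(1)\|f_{u'}-f^*\|_{L^2}\le O(1)(\Delta(u)+\tau)+o(1)e.$$

Substitution into (4.6) gives $\Delta(u)^2\le O(\tau)\Delta(u)+O(\tau^2)$. ∎

*Proof of Theorem 2.4.* We show that (i) and (ii) hold on the event (4.3) for suitable $c$ and $C$. Otherwise there is a sequence of instances with $\tau\to0$, $\Gamma=o(\tau)$ and $F(u)\le F^*+K\tau^2$, in which (i) or (ii) fails for constants $C\to\infty$. We derive both statements with a bounded constant along a subsequence, which is a contradiction.

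**Step 1: the risk of $u$.** Let $\lambda^0$ have $\alpha_j^1=\tau$, and $\alpha_j^\ell=j\tau$ for $\ell\ge2$. A copy placed on the first nodes of each hidden layer has penalty $O(\tau)$ for $\lambda^0$. By Proposition 4.3, any $u^0\in S(\lambda^0)$ has $R(u^0)=O(\tau^2)$. Since $F^*\le F(u^0)$, Lemma 4.1 and (4.3) give

$$R(u)\le R(u^0)+(K+1)\tau^2=O(\tau^2).$$

So Proposition 4.2 applies to $u$ and yields copies $\bar u$. This proves (ii), except for its last sentence.

**Step 2: aligning a global minimizer.** Let $v\in S(\lambda)$. Since $Q(\bar u)=O(\tau)$, Proposition 4.3 gives $\Delta(v)=O(\tau)$. Hence Proposition 4.2 also applies to $v$.

In each hidden layer of $u$ and of $v$, the nonzero column norms converge to those of the teacher, which are positive and distinct. Moreover $P(u)\to0$ and $P(v)=0$. Eventually, therefore, both networks place the teacher's nodes at positions $1,\dots,k_\ell$, in order of decreasing column norm.

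Flip the signs of selected nodes of $v$ to match $\bar u$, and give its inactive hidden nodes the biases that they have in $u$. These changes preserve $H$ and $Q$, and they keep $v$ in $\Omega$ by Assumption 2.2(iii). So we may assume that $v\in S(\lambda)$ and $\|v-\bar u\|_*\to0$.

**Step 3: strong convexity.** Let $T$ be the set of inputs that are active in $u$ or in $v$. Its size is bounded, and we may assume that it is constant. Consider the subspace of parameters in which the inputs outside $T$ and the unselected hidden nodes are inactive. It contains $u$, $v$ and $\bar u$.

On this subspace, $H$, $F$ and $R$ depend only on the parameter $\theta$ of the subnetwork formed by $T$ and the selected nodes. The dimension of $\theta$ is fixed, so their derivatives in $\theta$ up to order three are uniformly bounded.

Proposition 3.2, the density bound and $\Delta(\bar u)\le\tau$ show that $\nabla^2_\theta R$ is uniformly positive definite on a ball of fixed radius about $\theta(\bar u)$. Difference quotients with step $\tau$ in the first inequality of (4.3) give $\|\nabla_\theta^2H-\nabla_\theta^2R\|=O(\tau)$ on a smaller ball. Hence, for some $c_1>0$,

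$$\langle\nabla H(u)-\nabla H(v),u-v\rangle\ge c_1\|\theta(u)-\theta(v)\|^2.\tag{4.7}$$

**Step 4: the error bound.** Let $u^\circ$ be obtained from $u$ by deleting the incoming weights of all unselected hidden nodes. This leaves $H$ and $\theta$ unchanged. For each column,

$$\|w_j\|-\|w^\circ_j\|\ge\frac{\|w_j-w_j^\circ\|^2}{2|w|}.$$

Therefore, for some $c_2>0$,

$$Q(u)-Q(u^\circ)\ge c_2\tau\|u-u^\circ\|^2.\tag{4.8}$$

The same inequality for the minimizer $v$ shows that $v=v^\circ$. Consequently

$$\|u-v\|^2=\|\theta(u)-\theta(v)\|^2+\|u-u^\circ\|^2.$$

Add (4.1) for $u$, tested at $v$, to (4.1) for $v$, tested at $u^\circ$. Since $\langle\nabla H(v),u^\circ-u\rangle=0$, we get

$$\langle\nabla H(u)-\nabla H(v),u-v\rangle+Q(u)-Q(u^\circ)\le2\Gamma\|u-v\|.$$

By (4.7) and (4.8), $\|u-v\|\le2\Gamma/\min\{c_1,c_2\tau\}$. Since $F$ is uniformly Lipschitz in $\theta$, this proves (2.3).

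If $\Gamma=0$, then $u=v=u^\circ$. In that case (3.1) gives

$$\|u-\bar u\|=\|\theta(u)-\theta(\bar u)\|=O(\Delta(u)+\tau)=O(\tau).$$

This completes the proof. ∎

## 5. Examples

The following examples show the role of each ingredient of (1.5) and (2.2).

*Example 5.1 (the term $\|u-z\|$).* Fix $\lambda\ge0$, and let $u$ satisfy

$$\max_\Omega\|\nabla H\|_\infty+\|\lambda\|_\infty\le\gamma(B-\|u\|_\infty).$$

For $\xi\in\partial Q(u;\lambda)$, the map $z\mapsto u+(\nabla H(z)+\xi)/\gamma$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $u=u(\lambda,z)$. Hence the optimal value of (1.3) tends to $\min_\Omega F$ as $\gamma\to\infty$, whatever the training data are. An analogous effect for unrolled gradient steps with a free initial point is described in [5].

*Example 5.2 (the validation error).* Let $\sigma=\tanh$. Set all weights and hidden biases to zero, and minimize $H$ over $b^L$. All partial derivatives of $H$ other than those in $b^L$ vanish at the resulting point $u$. Thus $\Gamma(\lambda,u)=0$ for every $\lambda$. The function $f^*$ is not constant, so by Proposition 4.3 this point is not in $S(\lambda^0)$ for small $\tau$. The error bound is therefore false without the first condition in (2.2).

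In the last two examples, $\sigma=\tanh$, $L=2$, $n=m=1$, $n_1=2$ and $B=4$. The input is uniform, $Y=f^*(X)$, (4.3) holds, and $\tau$ is small.

*Example 5.3 (separated hyperparameters).* Let $f^*(x)=\tanh x$, and let all hyperparameters equal $\tau$. Consider the networks with two identical nodes $\tanh(\omega x+b)$, each with outgoing weight $a/2$. On this subspace, (1.2) is the one-node problem with penalty $\tau(|a|+\sqrt2|\omega|)$. By the local strong convexity in Step 3 above, it has a local minimizer within $O(\tau)$ of the teacher.

The full objective is smooth at this point, and by symmetry its gradient lies in the subspace. So the point is stationary for (1.2); this is the node splitting of [12]. It has $\Gamma=0$ and $F=O(\tau^2)$. However, merging the two nodes lowers the objective by $\tau(\sqrt2-1)|\omega|$, so it is not a global minimizer.

*Example 5.4 (the term $P$).* Let $f^*(x)=\tanh2x+2\tanh x$, with the nodes in this order, and let $\lambda=\lambda^0$. Local strong convexity gives a local minimizer $u$ of (1.2) within $O(\tau)$ of this copy. Then $u(\lambda,u)=u$ and $F(u)=O(\tau^2)$. But $P(u)>0$, so $u\notin S(\lambda)$ by Lemma 2.3.

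## 6. Conclusion

The training problem (1.2) has nonglobal stationary points, and the model (1.3) does not enforce even stationarity. We have shown that separated hyperparameters, ordered neurons and a nearly optimal validation error together exclude all nonglobal stationary points when the data are close to a generic sigmoidal network. The resulting error bound makes the convex majorant model (1.5) an exact reformulation of (1.1), uniformly in the widths. Explicit constants, the best exponent in (2.1), and algorithms that provably reach the sublevel set (2.2) remain open.

## 7. APPENDIX

The logistic function equals $(1+\tanh(t/2))/2$. A linear change of parameters therefore reduces Propositions 3.1 and 3.2 to the case $\sigma=\tanh$. As in [10, 21], we study the poles of the analytic continuation. The second-difference argument below is borrowed from Dörge's proof of Hilbert's irreducibility theorem [9].

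Restrict a summable tanh network to a line $x'+t(x''-x')$ with distinct $x',x''\in Z$, and let $t$ be complex. Let $U_1$ be the Riemann sphere and $U_2=\mathbb C$. For $\ell\ge2$, let $U_{\ell+1}$ be $U_\ell$ with the poles of all $a_j^{\ell-1}$ removed. The following facts hold by induction on $\ell$.

- $U_\ell$ is open and connected and contains $\mathbb R$. All $h_j^\ell$ are meromorphic on it.
- All $a_j^\ell$ are meromorphic on $U_{\ell+1}$. On each compact subset, all but finitely many of them are holomorphic and bounded by one.

Indeed, on such a compact set the $a_k^{\ell-1}$ are uniformly bounded. Hence $|\operatorname{Im}h_j^\ell|=O(r_j)\le\pi/4$ for large $j$, and $|\tanh|\le1$ on that strip. In particular, the poles removed at each stage form a relatively closed discrete set.

Call $t_0\in U_{\ell+1}$ *regular for layer $\ell$* if the functions $y\,a_j^\ell$ are holomorphic and uniformly bounded near $t_0$, where $y$ is a local coordinate vanishing at $t_0$. The point $\infty$ is regular for the input layer. For $\ell\ge1$, regularity means that every $a_j^\ell$ has at most a simple pole at $t_0$.

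**Lemma 7.1.** *Let $0\le\ell<L$, and let $(c_j)$ be real and absolutely summable. If $\sum_jc_ja_j^\ell$ is nonconstant on the line, then it has a pole at a point that is regular for layer $\ell$. If $\ell\ge1$ and $c\ne0$ is supported on a set that is reduced on the line, then the sum is nonconstant.*

*Proof.* The case $\ell=0$ is clear. Assume the lemma for $\ell-1$. After merging nodes that agree up to sign and discarding constant nodes, it suffices to prove the following. If $J\ne\emptyset$ is reduced on the line and $c_j\neq0$ for all $j\in J$, then $\sum_{j\in J}c_j\tanh h_j$ has a pole at a regular point.

**Step 1: a local coordinate.** By the induction hypothesis, some $h_j$ with $j\in J$ has a pole at a point $t_0$ that is regular for layer $\ell-1$. Every $h_j$ has at most a simple pole there, with residue $O(r_j)$. So some node of $J$, which we label $1$, has a residue of largest modulus among the nodes of $J$.

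Use $\zeta=h_1$ as the coordinate near $t_0$, so that $t_0$ corresponds to $\zeta=\infty$. Cauchy's estimates give constants $C_2,R_0$ such that, for every node $j$ of the layer and $|\zeta|\ge R_0$,

$$|h_j-b_j-q_j\zeta|\le C_2r_j,\qquad|h_j'-q_j|\le C_2r_j|\zeta|^{-2}.$$

Here $q_1=1$, and $|q_j|\le1$ for $j\in J$.

If $C_2r_j\le1/2$, a pole of $\tanh h_j$ at $\zeta$ forces $|q_j\zeta|\ge1$, because $b_j$ is real. After enlarging $R_0$, the same holds for the finitely many other nodes. This is trivial if $q_j\ne0$. If $q_j=0$, then $\tanh h_j$ is meromorphic at $t_0$, so it has no other poles nearby.

Enlarging $R_0$ once more, we obtain

$$|h_j'(\zeta)-q_j|\le|q_j|/2\qquad\text{whenever }|\zeta|\ge R_0\text{ and }|q_j\zeta|\ge1.\tag{7.1}$$

Thus all poles with $R_0<|\zeta|<\infty$ are simple, and all points of this region are regular for layer $\ell$.

**Step 2: shared poles.** The function $\tanh h_1$ has poles at $\zeta_\nu=\mathrm i\pi\nu/2$ for odd $\nu>2R_0/\pi$. Let $E_j$ be the set of those $\nu$ for which $\tanh h_j$ also has a pole at $\zeta_\nu$.

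If $E_j\ne\emptyset$, its least element is at least $2/(\pi|q_j|)$. For $\nu<\nu'$ in $E_j$, (7.1) shows that $h_j(\zeta_{\nu'})-h_j(\zeta_\nu)$ is a nonzero multiple of $\mathrm i\pi$ with modulus at most $\frac34\pi|q_j|(\nu'-\nu)$. Hence

$$\#(E_j\cap[1,T])\le2|q_j|T\qquad\text{for all }T.\tag{7.2}$$

We claim that either $E_j$ has density zero, or $h_j=(m_j/g_j)h_1$ with coprime odd integers $m_j$ and $g_j>0$.

Suppose that $E_j$ has positive upper density. Then there are integers $0<a<b$ such that $\nu,\nu+a,\nu+b\in E_j$ for infinitely many $\nu$. The function

$$\varphi(s)=\frac{2}{\mathrm i\pi}h_j(\mathrm i\pi s/2)=q_js+e_0+e_1s^{-1}+\cdots$$

takes odd integer values on $E_j$. Put

$$\psi(s)=(b-a)\varphi(s)-b\varphi(s+a)+a\varphi(s+b).$$

This function is holomorphic at infinity and vanishes there. It is an integer at infinitely many $\nu$, so it vanishes identically. If $e_k$ were the first nonzero coefficient with $k\ge1$, then $\psi$ would have the leading term $\frac12ab(b-a)k(k+1)e_ks^{-k-2}$. Hence $\varphi(s)=q_js+e_0$, and $q_j,e_0$ are rational.

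The identity $h_j=q_jh_1+\mathrm i\pi e_0/2$ extends to the connected set $U_\ell$. Both pre-activations are real on $\mathbb R$, so $e_0=0$. Finally, $q_j\nu$ is an odd integer for some odd $\nu$, and the claim follows.

In the second case, $E_j$ consists of the large odd multiples of $g_j$. If also $j\in J\setminus\{1\}$, then $g_j\ge3$, because $|q_j|\le1$ and $h_j\neq\pm h_1$.

**Step 3: averaging residues.** Suppose that $\sum_{j\in J}c_j\tanh h_j$ has no pole at any $\zeta_\nu$. For a positive even integer $\mu$, put

$$V_j(T)=\frac\mu T\sum_{\nu\in E_j,\ \nu\le T,\ \nu\equiv1\ (\mathrm{mod}\ \mu)}\frac1{h_j'(\zeta_\nu)}.$$

The residues at each $\zeta_\nu$ cancel, so $\sum_{j\in J}c_jV_j(T)=0$. By (7.1) and (7.2), $|V_j(T)|\le4\mu$.

As $T\to\infty$, we have $V_j(T)\to1/m_j$ if $h_j=(m_j/g_j)h_1$ as above and $\gcd(g_j,\mu)=1$. In all other cases $V_j(T)\to0$. Dominated convergence gives

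$$|c_1|\le\sum\big\{|c_j|:\ j\in J\setminus\{1\},\ g_j\text{ is defined},\ \gcd(g_j,\mu)=1\big\}.$$

Take $\mu=k!$ and let $k\to\infty$. Each term eventually leaves the sum, since $g_j\ge3$. So $c_1=0$, a contradiction. ∎

*Proof of Proposition 3.1.* Consider the functions $h_j(x')-h_j(x'')$ for $j\in J$, and $h_j(x')\pm h_k(x')$ for distinct $j,k\in J$. They are continuous on the compact convex set $Z\times Z$, analytic along segments, and not identically zero. Their zero sets are therefore closed and nowhere dense. By Baire's theorem, some pair $(x',x'')$ avoids all of them. The set $J$ is reduced on the corresponding line, and Lemma 7.1 applies. ∎

*Proof of Proposition 3.2.* Let $\dot h^\ell$ be the derivative of $h^\ell$ in the direction $d$, so that $\dot h^L=0$. Suppose that $\dot h^{\ell+1}=0$ for some $\ell\ge1$. For each node $i$ of layer $\ell+1$,

$$db_i+\sum_jdW_{ij}a_j^\ell+\sum_jW_{ij}\dot h_j^\ell\big(1-(a_j^\ell)^2\big)=0.\tag{7.3}$$

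Suppose that $J=\{j:W_{ij}\dot h_j^\ell\not\equiv0\}$ is nonempty. Choose a line on which the layer is reduced and none of these functions vanishes identically. Apply Steps 1 and 2 of the proof of Lemma 7.1 to $J$. Let $\mu$ be an even common multiple of those $g_j$, $j\in J$, that are defined.

For infinitely many $\nu\equiv1\pmod\mu$, the point $\zeta_\nu$ is a pole of $a_1^\ell$ and of no other $a_j^\ell$ with $j\in J$. Only the term $j=1$ of the last sum in (7.3) can have a double pole there, so $\dot h_1^\ell(\zeta_\nu)=0$. But $\dot h_1^\ell$ is a polynomial in the inputs and the earlier activations, and is therefore meromorphic at $t_0$. It must vanish identically on the line, a contradiction.

Thus $J$ is empty for every $i$. Since all hidden nodes are active, $\dot h^\ell=0$. Then (7.3) and Proposition 3.1 give $dW_{\ell+1}=0$ and $db^{\ell+1}=0$. By downward induction $\dot h^1=0$, and so $d=0$. ∎

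**Lemma 7.2.** *Let Assumption 2.1 hold, let $M\ge1$, and put $\varepsilon=(\log(2n/\delta)/\min\{N_{tr},N_{va}\})^{1/2}$. With probability at least $1-\delta$,*

$$|\langle\nabla\Psi(u)-\nabla R(u),d\rangle|\le C_3M^{2L}\varepsilon\|d\|_*$$

*for $\Psi\in\{H,F\}$, all $d$, and all $u\in\Omega$ with $|w|\le M$. The constant $C_3$ depends only on $L,m,B,\kappa$.*

*Proof.* In this proof, implied constants depend only on $L,m,B,\kappa$. We use the standard rules for Rademacher averages on $N$ points [3, Theorem 12]. They are subadditive and unchanged by taking absolutely convex hulls. Composition with a Lipschitz function $\phi$ multiplies them by at most $2\operatorname{Lip}(\phi)$ and adds $O(|\phi(0)|/\sqrt N)$. Since $4ab=(a+b)^2-(a-b)^2$, the average of a product of two classes bounded by one is at most a constant times the sum of their averages.

The input coordinates have average $O(\varepsilon)$. All row sums are at most $M$. By induction, the classes of all $h_j^\ell$, all $\sigma(h_j^\ell)$ and all $\sigma'(h_j^\ell)$ have average $O(M^\ell\varepsilon)$. The coordinates of $(f_u-Y)/(M+B+\kappa)$ are bounded by one and have average $O(M^{L-1}\varepsilon)$.

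For $\|d\|_*\le1$, expand $2\langle f_u-Y,f_u'[d]\rangle$ over the paths of the network. The result is a linear combination of products of at most $L+1$ of the above factors bounded by one. The sum of the absolute values of its coefficients is $O(M^L)$. This class is therefore bounded by $O(M^L)$ and has average $O(M^{2L-1}\varepsilon)$. Symmetrization and the bounded differences inequality, applied to each of the two samples, complete the proof. ∎
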